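# Population Coding with Correlation: When the Faithful Model Points the Wrong Way

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether using the true neuronal correlation can harm maximum likelihood decoding, and by how much. Inference based on the faithful model (FMLI) is compared with inference that neglects correlation (UMLI). The population consists of $N$ neurons evenly spaced on a ring, with additive gaussian noise of which a fixed fraction is independent across neurons. The tuning function is gaussian of any width, or triangular of almost any width. We prove that there is a fixed correlation function, positive and decreasing with distance, under which FMLI converges to the stimulus *opposite* to the true one as $N\to\infty$. It can be chosen so that the error of UMLI stays below any prescribed level. Correlation functions that reverse FMLI are dense among the nonnegative, nonincreasing ones. We also determine the worst-case ratio of the mean squared error of FMLI to that of UMLI. Its order is $\log N$ for triangular tuning and $\log\log N$ for gaussian tuning. The results concern the global maximum of the likelihood, and the construction requires very large $N$.

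## 1 Introduction

A decoder of a population code may use the correlation between neurons or neglect it. Wu, Nakahara, and Amari (2001) compared the two choices for maximum likelihood inference and named them FMLI and UMLI. For uniform and limited-range correlations, they found that UMLI loses little. They took the direction of the comparison for granted: FMLI knows more about the encoding process, so its error should be no larger.

This ordering does hold for the Cramér-Rao bound and its generalization to UMLI. Later measures of the cost of neglecting correlation are also nonnegative by construction (Latham & Nirenberg, 2005; Averbeck, Latham, & Pouget, 2006). A naive readout can win when the weights of the optimal one are corrupted (Hendler, Segev, & Shamir, 2026), but then neither readout is faithful. Here we give FMLI the exact model and ask how far its actual error can exceed that of UMLI.

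It is known that FMLI may miss the Cramér-Rao bound, because of long-range correlation (Wu, Amari, & Nakahara, 2002) or threshold errors (Xie, 2002; Merhav, 2011). Those results do not say that a decoder with less knowledge would succeed. Statistics offers many inconsistent likelihood estimators (Neyman & Scott, 1948; Bahadur, 1958), including one that is repaired by ignoring a true assumption (Ritov, 2024). These examples use nuisance parameters, specially built families, or nonparametric models. Freedman and Diaconis (1982) found inconsistent estimators of a location parameter, but with a criterion that is not the true likelihood.

Our model has one parameter and gaussian noise, and both the tuning and the correlation are translation invariant, symmetric, and single peaked. We show that FMLI can nevertheless converge to the antipode of the stimulus while UMLI is accurate. To our knowledge, neither this behavior nor the exact order of the worst-case loss has been established before. The upper bound on the loss uses standard methods for nonlinear least squares (Hotelling, 1939; C.-F. Wu, 1981; van de Geer, 1990). The new part is the construction that attains it.

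Section 2.1 specifies the model, and section 2.2 bounds the two decoding errors. Section 2.3 constructs correlations that reverse FMLI, for sufficiently regular tuning functions with no vanishing Fourier coefficient. Section 3 determines the worst-case loss and evaluates it for the triangular and gaussian tuning functions. Section 4 discusses the scope of the results. The appendix proves the bounds of section 2.2.

## 2 Faithful and Unfaithful Decoding on a Ring

### 2.1 The Encoding Model and the Two Decoders

The stimulus $x$ lies on the circle $\mathbb R/2\pi\mathbb Z$. For an angle $t$, we write $|t|\in[0,\pi]$ for its distance from $0$. Fourier coefficients are $\hat h_k=(2\pi)^{-1}\int h(t)e^{-ikt}dt$. Neuron $j$ has preferred stimulus $c_j=2\pi j/N$ and tuning function $f_j(x)=\phi(x-c_j)$. The population response is

$$
\mathbf r=\mathbf f(x)+\sigma\mathbf A^{1/2}\boldsymbol\xi,\qquad \boldsymbol\xi\sim\mathcal N(0,\mathbf I).\tag{2.1}
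$$

Throughout, $\phi$ is even and Lipschitz, its right derivative $\phi'$ has bounded variation, and $\hat\phi_1\ne0$. Hence $\hat\phi_k=O(k^{-2})$. We say that $\phi$ has *full spectrum* if $\hat\phi_k\neq0$ for every $k\ge1$.

Fix $\sigma>0$ and $0<\nu<1$. Let $\mathcal A_N$ be the set of symmetric $N\times N$ matrices with unit diagonal and all eigenvalues at least $\nu$. For these matrices, a fraction $\nu$ of each neuron's variance is private.

Let $\mathcal R$ be the set of continuous even functions $\rho\ge0$ on the circle that are nonincreasing on $[0,\pi]$ and satisfy $\rho(0)=1$ and $\hat\rho_k\ge0$ for all $k$. It is complete in the uniform norm. Each $\rho\in\mathcal R$ defines a matrix in $\mathcal A_N$,

$$
A^\rho_{jl}=\nu\delta_{jl}+(1-\nu)\rho(c_j-c_l).\tag{2.2}
$$

The choice $\rho\equiv1$ is the uniform correlation model (Abbott & Dayan, 1999). An exponentially decaying $\rho$ gives the model of Yoon and Sompolinsky (1999).

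The UMLI estimate $\hat x_U$ minimizes $\|\mathbf r-\mathbf f(y)\|$ over the circle. The FMLI estimate $\hat x_F$ minimizes $\|\mathbf A^{-1/2}(\mathbf r-\mathbf f(y))\|$. Ties are broken in any measurable way. The decoding errors are

$$
\mathcal E_U=\sup_xE|\hat x_U-x|^2,\qquad \mathcal E_F=\sup_xE|\hat x_F-x|^2.\tag{2.3}
$$

We measure the distance of FMLI from the antipode by

$$
\beta=\sup_xE\Big[\max_{\hat x_F}\big(1+\cos(\hat x_F-x)\big)\Big],\tag{2.4}
$$

where the maximum runs over all tied estimates. If $\beta\to0$, then $\hat x_F\to x+\pi$ in mean square, uniformly in $x$, and $\mathcal E_F\to\pi^2$.

The letters $C$ and $\kappa$ denote positive constants that depend only on $\phi,\sigma,\nu$ and may change between occurrences. We always assume that $N$ exceeds such a constant.

### 2.2 Bounds on the Decoding Errors

The generalized Cramér-Rao bound of Wu et al. (2001) and the Fisher information, each maximized over the stimulus, are

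$$
G=\sup_x\frac{\sigma^2\,\mathbf f'^{\top}\mathbf A\mathbf f'}{\|\mathbf f'\|^4},\qquad J=\sup_x\frac{\mathbf f'^{\top}\mathbf A^{-1}\mathbf f'}{\sigma^2}.\tag{2.5}
$$

The Cauchy-Schwarz inequality gives $GJ\ge1$. This product is the nominal advantage of FMLI. We also put $\tau_B=\sqrt N\sum_{k>B}|\hat\phi_k|$, and we let $B_N^+$ be the least integer $B\ge1$ with $\tau_B\le1$.

**Theorem 1.** *For every $\mathbf A\in\mathcal A_N$,*

$$
\kappa G\le\mathcal E_U\le CG,\qquad \mathcal E_F\le C\,\mathcal E_U\,\log\big(e\min\{GJ,\,B_N^+\}\big).\tag{2.6}
$$

*Moreover, if $\mathbf A=\mathbf A^\rho$ with $\rho\in\mathcal R$, then*

$$
\mathcal E_U\le C\big(N^{-1}+\|\rho-1\|_\infty\big).\tag{2.7}
$$

The proof is in the appendix. Both there and below, we use the following form of the likelihood. Fix the true stimulus $x$, and put

$$
\boldsymbol\Delta(t)=\sigma^{-1}\mathbf A^{-1/2}[\mathbf f(x+t)-\mathbf f(x)].
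$$

The FMLI error $\hat t=\hat x_F-x$ maximizes the log-likelihood ratio

$$
L(t)=\boldsymbol\xi\cdot\boldsymbol\Delta(t)-\tfrac12\|\boldsymbol\Delta(t)\|^2.\tag{2.8}
$$

Define $\boldsymbol\Delta_B$ in the same way, with the Fourier series of $\phi$ truncated to $|k|\le B$. Since $\|\mathbf A^{-1/2}\|\le\nu^{-1/2}$, the $k$th harmonic of $\boldsymbol\Delta$ has vector coefficients of norm at most $C\sqrt N|\hat\phi_k|$. Summing over $k>B$ gives

$$
\sup_t\|\boldsymbol\Delta-\boldsymbol\Delta_B\|\le C\tau_B,\qquad E\sup_t|\boldsymbol\xi\cdot(\boldsymbol\Delta-\boldsymbol\Delta_B)|\le C\tau_B.\tag{2.9}
$$

### 2.3 A Correlation Structure That Reverses FMLI

Let $\mathbf A=\mathbf A^\rho$. For $1\le k<N/2$, the vectors $(\cos kc_j)_j$ and $(\sin kc_j)_j$ are mutually orthogonal eigenvectors of squared norm $N/2$. Their eigenvalue $\lambda_k$, and the signal-to-noise amplitude $\alpha_k\ge0$ of mode $k$, are given by

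$$
\lambda_k=\nu+(1-\nu)N\sum_{n\in\mathbb Z}\hat\rho_{k+nN},\qquad \alpha_k^2=\frac{2N\hat\phi_k^2}{\sigma^2\lambda_k}.\tag{2.10}
$$

Take for $B$ the largest integer below $N/2$. Identify the plane of mode $k$ with $\mathbb C$ in such a way that the component of $\boldsymbol\Delta_B(t)$ is $\alpha_k(e^{ikt}-1)$. Because $\tau_B\le CN^{-1/2}$ and $\|\boldsymbol\Delta\|\le CN^{1/2}$, equations 2.8 and 2.9 give

$$
L(t)=\sum_{1\le k<N/2}\alpha_k\operatorname{Re}\big[(\alpha_k+\zeta_k)e^{-ikt}\big]+L_0+\Omega(t),\qquad E\sup_t|\Omega(t)|\le C.\tag{2.11}
$$

Here $L_0$ does not depend on $t$. The real and imaginary parts of the $\zeta_k$ are independent standard gaussian variables.

The correlation thus acts on FMLI through the amplitudes $\alpha_k$. We first find four modes that favor the antipode, then combine many such groups, and finally realize their amplitudes by a correlation function.

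#### 2.3.1 A Single Quartet of Modes

Let $0<\varepsilon\le1/2$, and let $m\ge1$ be an integer. A *quartet* consists of the frequencies

$$
p,\qquad q,\qquad q+mp,\qquad q+2mp+1,
$$

with target amplitudes $1,\varepsilon,\varepsilon,\varepsilon$. At these amplitudes, it contributes $X(\mathbf z;t,qt,pt)$ to equation 2.11, where

$$
X(\mathbf z;t,u,w)=\operatorname{Re}\Big[z_0e^{-iw}+\varepsilon e^{-iu}\big(z_1+z_2e^{-imw}+z_3e^{-2imw-it}\big)\Big].\tag{2.12}
$$

We have relabeled the four noise variables and put $z_0=1+\zeta_0$ and $z_j=\varepsilon+\zeta_j$ for $j=1,2,3$. When $q\gg p\gg1$, the decoder can adjust $u$ and $w$ while hardly changing $t$. This leads us to define

$$
M(\mathbf z;t)=\max_{u,w}X(\mathbf z;t,u,w),\qquad g(t)=E\,M(\mathbf z;t).
$$

**Lemma 1.** *There are absolute constants $\varepsilon$, $m$, and $\gamma>0$ such that $g(\pi)-g(t)\ge\gamma(1+\cos t)$ for all $t$.*

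The intuition is as follows. The strong mode holds $w$ near the phase of $z_0$, and for large $m$ the angle $v=mw$ is then almost uniform. The weak signals add up to $\varepsilon(1+e^{-iv}+e^{-2iv-it})$. Averaged over $v$, the power of this sum has mean $3\varepsilon^2$ for every $t$, but its second moment is $(15+4\cos t)\varepsilon^4$. The expected modulus of signal plus noise is concave in the signal power. The true stimulus, at which the power fluctuates most, therefore scores worst.

*Proof.* Put $m=\lceil\varepsilon^{-1/4}\rceil$ and let $\varepsilon\to0$. Constants in this proof are absolute. Write $z_j=R_je^{i\theta_j}$ and $S=R_1+R_2+R_3$.

For $\mathbf n\in\mathbb Z^4$, let $M_{\mathbf n}$ be the Fourier coefficient of $M(\mathbf z;0)$ in the four angles, at fixed radii. Since $M(\bar{\mathbf z};0)=M(\mathbf z;0)$, these coefficients are real and even in $\mathbf n$. Since $0\le M-R_0\le\varepsilon S$, we have $|M_{\mathbf n}|\le\varepsilon S$ for $\mathbf n\ne0$.

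Let $E_0$ denote expectation when $\mathbf z$ has mean zero. Relative to that law, the density of $\mathbf z$ is

$$
e^{-(1+3\varepsilon^2)/2}\exp\Big(R_0\cos\theta_0+\varepsilon\sum_{j=1}^3R_j\cos\theta_j\Big).
$$

Expand it using $e^{y\cos\theta}=\sum_nI_n(y)e^{-in\theta}$, where the $I_n$ are modified Bessel functions. The parameter $t$ only shifts $\theta_3$, so

$$
g(t)=\sum_{\mathbf n}T_{\mathbf n}\cos(n_3t),\qquad T_{\mathbf n}=e^{-(1+3\varepsilon^2)/2}E_0\Big[M_{\mathbf n}I_{n_0}(R_0)\prod_{j=1}^3I_{n_j}(\varepsilon R_j)\Big].\tag{2.13}
$$

For $b\ge1$ and $y\ge0$, the identity $\sum_nb^nI_n(y)=e^{y(b+1/b)/2}$ implies $\sum_nb^{|n|}I_n(y)\le2e^{by}$. Taking $b=2$ for the strong mode and $b=1/\varepsilon$ for the weak ones, we get

$$
\sum_{\mathbf n\ne0}2^{|n_0|}\varepsilon^{-|n_1|-|n_2|-|n_3|}|T_{\mathbf n}|\le16\,\varepsilon\,E_0\big[Se^{2R_0+S}\big]\le C\varepsilon.\tag{2.14}
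$$

The same estimate justifies the termwise integration in equation 2.13.

The function $M(\mathbf z;0)$ is unchanged when the angles are shifted by $(0,u,u,u)$ or by $(w,0,mw,2mw)$. Hence $T_{\mathbf n}=0$ unless

$$
n_1+n_2+n_3=0,\qquad n_0=-m(n_2+2n_3).
$$

Such an $\mathbf n$ either has $|n_0|\ge m$ or is an integer multiple of $\mathbf n^*=(0,1,-2,1)$. Equation 2.14 then gives

$$
\sum_{\mathbf n\ne\pm\mathbf n^*}n_3^2|T_{\mathbf n}|\le C\varepsilon\,(2^{-m}+\varepsilon^8)=o(\varepsilon^5).\tag{2.15}
$$

It remains to evaluate $T_{\mathbf n^*}$. Put $P(w)=|z_1+z_2e^{-imw}+z_3e^{-2imw}|$, so that

$$
M(\mathbf z;0)=\max_w\,[R_0\cos(w-\theta_0)+\varepsilon P(w)].
$$

The function $P$ has Lipschitz constant at most $2mS$, and $1-\cos s\ge2s^2/\pi^2$ on $[-\pi,\pi]$. Therefore,

$$
0\le M(\mathbf z;0)-R_0-\varepsilon P(\theta_0)\le\frac{\pi^2\varepsilon^2m^2S^2}{2R_0}.
$$

The right side is $o(\varepsilon)$ whenever $R_0>0$. Shifting $\theta_2$ by $m\theta_0$ and $\theta_3$ by $2m\theta_0$ preserves $\theta_1-2\theta_2+\theta_3$. It follows that $M_{\mathbf n^*}/\varepsilon$ converges to the $\mathbf n^*$ coefficient of $|z_1+z_2+z_3|$.

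We have $I_1(y)\sim y/2$ and $I_2(y)\sim y^2/8$ as $y\to0$, and $E_0I_0(R_0)=e^{1/2}$. Dominated convergence, with the dominating function in equation 2.14, yields

$$
\frac{T_{\mathbf n^*}}{\varepsilon^5}\longrightarrow\frac1{32}E\Big[\,|\zeta_1+\zeta_2+\zeta_3|\;\bar\zeta_1\zeta_2^2\bar\zeta_3\Big].\tag{2.16}
$$

Let $s=(\zeta_1+\zeta_2+\zeta_3)/3$. Then $|s|^2=2Y/3$, where $Y$ is exponential with mean one. The residuals $\eta_j=\zeta_j-s$ are jointly circular gaussian and independent of $s$, with $E\eta_j\bar\eta_l=-2/3$ for $j\ne l$. By Wick's formula,

$$
E[\bar\zeta_1\zeta_2^2\bar\zeta_3\mid s]=|s|^4-\tfrac83|s|^2+\tfrac89=\tfrac49(Y^2-4Y+2).
$$

Since $|3s|=\sqrt{6Y}$, the expectation in equation 2.16 equals

$$
\frac{4\sqrt6}{9}\Big[\Gamma(\tfrac72)-4\Gamma(\tfrac52)+2\Gamma(\tfrac32)\Big]=-\frac{\sqrt{6\pi}}{18}.
$$

Finally, $|\cos n\pi-\cos nt|\le n^2(1+\cos t)$. Equations 2.13, 2.15, and 2.16 now give, uniformly in $t$,

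$$
g(\pi)-g(t)\ge\Big(\frac{\sqrt{6\pi}}{288}-o(1)\Big)\varepsilon^5(1+\cos t).
$$

Any sufficiently small $\varepsilon$ proves the lemma. ∎

From now on, $\varepsilon$, $m$, and $\gamma$ are fixed.

#### 2.3.2 Many Quartets

Let $\Lambda\ge4m$. We call a sequence of quartets $(p_n,q_n)$ *$\Lambda$-separated* if each term of $1,p_1,q_1,p_2,q_2,\dots$ is at least $\Lambda$ times the preceding one. The frequencies of quartet $n$ are then below $2q_n$, and all frequencies are distinct.

**Lemma 2.** *Let $\mathbf A=\mathbf A^\rho$ with $\rho\in\mathcal R$. Take $K$ quartets that are $\Lambda$-separated and have all frequencies below $N/2$. Let $\alpha_k^*$ be their target amplitudes, with $\alpha_k^*=0$ at other frequencies. Then*

$$
\beta\le C\Big(\frac1{\sqrt K}+\frac1\Lambda+\frac DK\Big),\qquad D=\sum_{1\le k<N/2}|\alpha_k-\alpha_k^*|\,(1+\alpha_k).\tag{2.17}
$$

*Proof.* Replacing $\alpha_k$ by $\alpha_k^*\le1$ changes the sum in equation 2.11 by a function whose expected supremum norm is at most $CD$. Thus,

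$$
L(t)=\sum_{n=1}^KX(\mathbf z^{(n)};t,q_nt,p_nt)+L_0+\tilde\Omega(t),\qquad E\sup|\tilde\Omega|\le C(1+D),
$$

where the $\mathbf z^{(n)}$ are independent copies of $\mathbf z$. The sum is at most $F(t)=\sum_nM(\mathbf z^{(n)};t)$.

We show that this bound is nearly attained close to $\pi$, by the classical interpolation argument for lacunary frequencies (see Graham & Hare, 2013). Let $(u_n,w_n)$ attain $M(\mathbf z^{(n)};\pi)$. Start at $t=\pi$. Move $t$ by at most $\pi/p_1$ so that $p_1t=w_1$ modulo $2\pi$. Then move it by at most $\pi/q_1$ so that $q_1t=u_1$, and continue through $p_2,q_2,\dots,q_K$.

Later moves disturb each matched phase by at most $\pi(\Lambda^{-1}+\Lambda^{-2}+\cdots)\le2\pi/\Lambda$. The final point $t^*$ is also within $2\pi/\Lambda$ of $\pi$. As $X$ is Lipschitz in $(t,u,w)$ with constant $C\|\mathbf z\|$, the sum at $t^*$ is at least $F(\pi)-C\Lambda^{-1}\sum_n\|\mathbf z^{(n)}\|$.

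Every maximizer $\hat t$ satisfies $L(\hat t)\ge L(t^*)$. Together with lemma 1, this gives

$$
K\gamma(1+\cos\hat t)\le2\sup|F-Kg|+\frac C\Lambda\sum_n\|\mathbf z^{(n)}\|+2\sup|\tilde\Omega|.\tag{2.18}
$$

The first supremum is at most $|F(0)-Kg(0)|+\int|F'-Kg'|\,dt$. The function $M(\mathbf z;\cdot)$ has Lipschitz constant at most $|z_3|$. Hence $F(0)-Kg(0)$, and $F'(t)-Kg'(t)$ for almost every $t$, are sums of $K$ independent centered variables of bounded variance. It follows that $E\sup|F-Kg|\le C\sqrt K$. Taking expectations in equation 2.18 completes the proof. ∎

#### 2.3.3 Realization by a Decreasing Correlation Function

**Lemma 3.** *There is a constant $C_*=C_*(\phi,\sigma,\nu)$ with the following property. Let $\phi$ have full spectrum, and let $0<\ell\le1$. Let $\rho^0\in\mathcal R$ satisfy $\hat\rho^0_k\le C_0k^{-2}$ for $k\ge1$, where $C_0\ge1$. Let $\mathcal K$ be the set of frequencies of a finite or infinite $4m$-separated sequence of quartets, with target amplitudes $\alpha_k^*$ and with $p_1\ge C_*C_0^2\ell^{-2}$.*

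*Then there is a positive $\rho\in\mathcal R$, strictly decreasing on $[0,\pi]$, with $\|\rho-\rho^0\|_\infty\le2\ell$. For every $N$, its amplitudes at the frequencies $1\le k<N/2$ satisfy*

$$
\sum_{k\notin\mathcal K}\alpha_k(1+\alpha_k)\le\frac C\ell,\qquad 0\le\alpha_k^*-\alpha_k\le\frac{CC_0}{N\hat\phi_k^2}\quad(k\in\mathcal K).\tag{2.19}
$$

*Proof.* Let $\psi(t)=1-\frac12\sqrt{|t|/\pi}$. Then $\psi\ge1/2$, and $\psi'\le-1/(4\pi)$ on $(0,\pi)$. Integration by parts gives

$$
\hat\psi_k=\frac1{4(\pi k)^{3/2}}\int_0^{k\pi}\frac{\sin s}{\sqrt s}\,ds\qquad(k\ge1).
$$

The integral is an alternating sum of terms of decreasing size. It lies between its values at $k=2$ and $k=1$, which are both positive. Thus $\hat\psi_k$ is of exact order $k^{-3/2}$.

Put $\rho^1=(1-\ell)\rho^0+\ell\psi$, and define

$$
\rho(t)=\rho^1(t)+2\sum_{k\in\mathcal K}(s_k-\hat\rho^1_k)(\cos kt-1),\qquad s_k=\frac{2\hat\phi_k^2}{(1-\nu)\sigma^2\alpha_k^{*2}}.\tag{2.20}
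$$

We have $\rho(0)=1$. For $k\ge1$, the coefficient $\hat\rho_k$ equals $s_k$ on $\mathcal K$ and $\hat\rho_k^1$ elsewhere.

The quartets grow geometrically, so the added term has slope at most

$$
2\sum_{k\in\mathcal K}k(s_k+\hat\rho_k^1)\le CC_0\sum_{k\in\mathcal K}k^{-1/2}\le CC_0\,p_1^{-1/2}\le\frac{\ell}{8\pi},
$$

provided $C_*$ is large. Its modulus is therefore at most $\ell/8$. Hence $\rho$ is positive, strictly decreasing on $[0,\pi]$, and within $2\ell$ of $\rho^0$. Positivity also gives $\hat\rho_0>0$, so $\rho\in\mathcal R$.

For $k\notin\mathcal K$, equation 2.10 gives $\lambda_k\ge\kappa N\ell k^{-3/2}$. Thus $\alpha_k^2\le Ck^{-5/2}/\ell$, which proves the first estimate. For $k\in\mathcal K$, the bound $\hat\rho_n\le CC_0|n|^{-3/2}$ for $n\neq0$ gives

$$
0\le\lambda_k-(1-\nu)Ns_k\le CC_0.
$$

Since $\alpha_k^2=\alpha_k^{*2}(1-\nu)Ns_k/\lambda_k$, the second estimate follows. ∎

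#### 2.3.4 The Large N Limit

**Theorem 2.** *Let $\phi$ have full spectrum, and let $\mathbf A=\mathbf A^\rho$ with $\rho$ independent of $N$.*

*(a) The positive, strictly decreasing $\rho$ for which $\beta\to0$ are dense in $\mathcal R$. For each of them, FMLI converges to $x+\pi$ in mean square, uniformly in $x$.*

*(b) For every $\eta>0$, one of these functions has $\mathcal E_U\le\eta$ for all large $N$.*

*(c) The $\rho$ for which $\liminf_N\beta=0$ form a dense $G_\delta$ subset of $\mathcal R$.*

*Proof.* (a) We first smooth a given $\rho^0\in\mathcal R$. Averaging over $[t-h,t+h]$ preserves monotonicity on $[0,\pi]$, because $|t+h|\ge|t-h|$ for $t,h\in[0,\pi]$. Averaging twice multiplies $\hat\rho_k^0$ by $(\sin kh/kh)^2$. After normalization at $0$, the result lies in $\mathcal R$ and tends to $\rho^0$ as $h\to0$. We may thus assume that $\hat\rho^0_k\le C_0k^{-2}$.

Fix $\ell\in(0,1]$, and take $p_1$ at least as large as lemma 3 requires. Choose quartets and integers $N_1<N_2<\cdots$ alternately, so that:

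- the ratios $p_n/q_{n-1}$ and $q_n/p_n$ are at least $\max(n,4m)$, where $q_0=1$;
- every frequency $k$ of the first $n$ quartets satisfies $k<N_n/2$ and $N_n\hat\phi_k^2\ge n$;
- $p_{n+1}\ge N_n$.

Lemma 3 supplies a function $\rho$ within $2\ell$ of $\rho^0$.

Suppose that $N_K\le N<N_{K+1}$, with $K$ large. Apply lemma 2 to the quartets with $\sqrt K<n\le K$, taking $\Lambda=\sqrt K$. By equation 2.19, these quartets contribute at most $CC_0$ to $D$, and the frequencies outside $\mathcal K$ contribute at most $C/\ell$. The quartets with $n\ge K+2$ lie above $N$. At most $\sqrt K+1$ quartets remain, and each contributes at most $8$ because its amplitudes are at most one. Hence $D=O(\sqrt K)$, and $\beta=O(K^{-1/2})\to0$.

(b) Take $\rho^0\equiv1$ and $\ell$ small, and use equation 2.7.

(c) We use a category argument of the kind used by Freedman (1965). For fixed $N$ and $\boldsymbol\xi$, the function $L$ is jointly continuous in $(\rho,x,t)$. The maximum in equation 2.4 is therefore bounded and upper semicontinuous in $(\rho,x)$. By Fatou's lemma and compactness of the circle, $\beta=\beta_N(\rho)$ is upper semicontinuous in $\rho$. The set in question is $\bigcap_n\bigcup_{N\ge n}\{\rho:\beta_N(\rho)<1/n\}$. It is a $G_\delta$ set, and it is dense by part (a). ∎

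The failure in part (a) is not a lack of information, since $\hat x_F+\pi$ is a consistent estimator. The faithful posterior is consistent too. Let $x$ be uniform on the circle, and let $x'$ be drawn from the posterior. Then $(x',\mathbf r)$ and $(x,\mathbf r)$ have the same law, so both $x'$ and $x$ approach $\hat x_F+\pi$ in probability. The mass of the posterior gathers at the true stimulus while its highest peak moves to the opposite one.

## 3 Performance Comparison

We now allow the correlation to depend on $N$. The largest factor that can be lost by using the faithful model is

$$
\Pi_N=\sup_{\mathbf A\in\mathcal A_N}\frac{\mathcal E_F}{\mathcal E_U}.\tag{3.1}
$$

Let $B_N^-$ be the largest integer $B$ such that $|\hat\phi_k|\ge N^{-1/4}$ for all $1\le k\le B$. If $\phi$ has full spectrum, then $B_N^-\to\infty$ and $B_N^-\le CN^{1/8}$.

**Theorem 3.** *If $\phi$ has full spectrum, then for large $N$,*

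$$
\kappa\log B_N^-\le\Pi_N\le C\log(eB_N^+).\tag{3.2}
$$

*The lower bound is attained with matrices $\mathbf A^{\rho_N}$, where $\rho_N\in\mathcal R$ is positive and strictly decreasing. Moreover, for any $\omega_N\to\infty$, there are such $\rho_N$ with $\beta\to0$ and $\mathcal E_U\le\omega_N/\log B_N^-$ for large $N$.*

*Proof.* The upper bound is contained in theorem 1. Write $B=B_N^-$, and let $\Lambda$ be an integer with $4m\le\Lambda\le(\log B)^{1/3}$. Set

$$
K=\Big\lfloor\frac{\log B}{8\log\Lambda}\Big\rfloor,\qquad \ell=\frac\Lambda K,\qquad p_n=\lceil\sqrt B\rceil\Lambda^{2n-2},\qquad q_n=\Lambda p_n\quad(n\le K).
$$

For large $N$, uniformly in $\Lambda$, we have $K\ge\Lambda^2$, $\ell\le1$, and $p_1\ge\max(\Lambda,C_*\ell^{-2})$. All frequencies are below $2q_K\le B^{3/4}<N/2$.

Apply lemma 3 with $\rho^0\equiv1$ and $C_0=1$. Equation 2.19 gives $D\le CK/\Lambda+CKN^{-1/2}$. Lemma 2 and equation 2.7 then yield

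$$
\beta\le\frac C\Lambda,\qquad \mathcal E_U\le\frac{C\Lambda\log\Lambda}{\log B}.\tag{3.3}
$$

Since $t^2\ge2(1-\cos t)$, we have $\mathcal E_F\ge4-2\beta$. A large constant $\Lambda$ makes $\mathcal E_F\ge2$ and proves the lower bound. Letting $\Lambda\to\infty$ slowly enough proves the last assertion. ∎

### 3.1 The Triangular Tuning Function

For a width $0<a<\pi$,

$$
\phi(t)=\max\Big(1-\frac{|t|}a,\,0\Big),\qquad \hat\phi_k=\frac{2\sin^2(ka/2)}{\pi ak^2}.\tag{3.4}
$$

The spectrum is full, and theorem 2 applies, whenever $a/\pi$ is irrational.

To obtain a rate, assume that $|\sin(ka/2)|\ge\kappa k^{-s}$ for some $s$ and all $k\ge1$. By the Borel-Cantelli lemma, this holds for almost every $a$. It also holds for every rational $a$, including the width $a=1$ used by Wu et al. (2001), because $|\pi-u/v|>v^{-42}$ for all integers $u$ and $v\ge2$ (Mahler, 1953).

Under this assumption, $B_N^-\ge N^\kappa$ and $B_N^+\le C\sqrt N$. Therefore,

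$$
\kappa\log N\le\Pi_N\le C\log N.\tag{3.5}
$$

Theorems 1 and 3 also locate the accuracy at which UMLI guarantees the success of FMLI. If $\mathcal E_U=o(1/\log N)$, then FMLI is consistent. For any $\omega_N\to\infty$, however slowly, $\mathcal E_U\le\omega_N/\log N$ is compatible with convergence of FMLI to the antipode. In particular, UMLI can converge to $x$ while FMLI, on the same responses, converges to $x+\pi$.

### 3.2 The Gaussian Tuning Function

On the ring, the gaussian tuning function of width $a>0$ is

$$
\phi(t)=\sum_{n\in\mathbb Z}e^{-(t+2\pi n)^2/2a^2},\qquad \hat\phi_k=\frac a{\sqrt{2\pi}}\,e^{-a^2k^2/2}.\tag{3.6}
$$

Its spectrum is full for every $a$. Both $B_N^-$ and $B_N^+$ are of order $\sqrt{\log N}$, so

$$
\kappa\log\log N\le\Pi_N\le C\log\log N.\tag{3.7}
$$

The conclusions of section 3.1 hold with $\log\log N$ in place of $\log N$. The loss is smaller because private noise hides the high frequencies of a smooth tuning function, which leaves room for fewer quartets. If $\phi$ is a trigonometric polynomial, as in cosine tuning, then $B_N^+$ is bounded and theorem 1 gives $\Pi_N\le C$.

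## 4 Conclusions and Discussions

The ordering of the two Cramér-Rao bounds does not carry over to the actual errors of FMLI and UMLI. For tuning functions with full spectrum, an arbitrarily small uniform change of any correlation function in $\mathcal R$ can make FMLI converge to the opposite stimulus. The worst-case ratio of the errors is of order $\log N$ for triangular tuning of almost every width, and of order $\log\log N$ for gaussian tuning.

The mechanism is related to that of Neyman and Scott (1948), although the model has only one parameter. Whitening amplifies fine features of the tuning function. The phases of these features are set by successively finer digits of the estimate, and the digits act as nuisance parameters. Maximizing over them biases the leading digits. UMLI does not amplify these features.

Our results do not conflict with the calculations of Wu et al. (2001). For the uniform model, and for the limited-range model with a fixed decay parameter, $G\le C/N$ and $J\le CN$. Theorem 1 then limits the loss to a constant factor. More generally, a loss by a large factor requires $GJ$ to be exponentially large in that factor. FMLI can lose heavily only where the Cramér-Rao bounds favor it most.

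The results have three limitations. First, the bias of one quartet is small, and $N$ grows at least exponentially with the number of quartets. The construction therefore needs populations far beyond biological size, and we do not claim that cortical correlations reverse a decoder. Second, the perturbation in equation 2.20 is small entrywise, but it changes selected eigenvalues by large factors. Third, we have studied the global maximum of the likelihood, and a recurrent network that finds a local maximum may behave differently. The best constants in equations 3.5 and 3.7, and the size of the effect for moderate $N$, remain open.

## Appendix: Proof of Theorem 1

### A.1 Preliminary Estimates

The average of a function of bounded variation over $N$ equally spaced points differs from its mean by at most its variation divided by $N$. Applied to $\phi'$, this gives $|\sum_jf_j'(x)|\le C$.

Applied to $\phi'(t)e^{-it}$, it shows that $h(x)=N^{-1}\sum_jf_j(x)e^{ic_j}$ satisfies $h'(x)=i\hat\phi_1e^{ix}+O(1/N)$. Integrating along the shorter arc gives $|h(y)-h(x)|\ge\kappa|y-x|$. By the Cauchy-Schwarz inequality and the Lipschitz property of $\phi$,

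$$
\|\mathbf f(y)-\mathbf f(x)\|^2\ge\kappa N|y-x|^2,\qquad \kappa N\le\|\mathbf f'(x)\|^2\le CN.\tag{A.1}
$$

Since $|A_{jl}|\le1$ and the eigenvalues of $\mathbf A$ are at least $\nu$, we also have, at every stimulus,

$$
\kappa N\le\sigma^2\,\mathbf f'^\top\mathbf A\mathbf f'\le CN^2G,\qquad G\le C.\tag{A.2}
$$

For $\mathbf A=\mathbf A^\rho$,

$$
\mathbf f'^\top\mathbf A\mathbf f'\le\|\mathbf f'\|^2+\Big(\sum_jf_j'\Big)^2+CN^2\|\rho-1\|_\infty.
$$

Thus $G\le C(N^{-1}+\|\rho-1\|_\infty)$, and equation 2.7 will follow from $\mathcal E_U\le CG$.

### A.2 The Error of UMLI

Let $\hat t\in[-\pi,\pi]$ be the UMLI error. Put $\boldsymbol\eta=\mathbf r-\mathbf f(x)$ and

$$
W(t)=N^{-1}\boldsymbol\eta\cdot[\mathbf f(x+t)-\mathbf f(x)].
$$

By equation A.2, $W'(t)$ is centered gaussian with variance at most $CG$. Comparing the fit at $\hat t$ with the fit at $0$, and using equation A.1, gives $W(\hat t)\ge\kappa\hat t^2$.

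The event $s<|\hat t|\le2s$ therefore implies $\int_{-2s}^{2s}|W'|\ge\kappa s^2$. This integral has fourth moment at most $Cs^4G^2$. Markov's inequality and summation over dyadic intervals give $\Pr(|\hat t|>s)\le CG^2/s^4$. Hence

$$
E\hat t^2\le G+\int_{\sqrt G}^\infty2s\Pr(|\hat t|>s)\,ds\le CG.
$$

For the lower bound, let $H(t)=-\|\mathbf r-\mathbf f(x+t)\|^2/(2N)$. Then $H'(0)$ is centered gaussian with variance $v^2=\sigma^2\mathbf f'(x)^\top\mathbf A\mathbf f'(x)/N^2$. Equation A.2 gives $\kappa N^{-1/2}\le v\le C$. For $0<s\le1$,

$$
\sup_{|t|\le s}|H'(t)-H'(0)|\le Cs+\frac1N\sum_j|\eta_j|V_j,\tag{A.3}
$$

where $V_j$ is the variation of $f_j'$ on $[x-s,x+s]$. Each point of the circle lies in at most $Ns+1$ of the arcs $[x-c_j-s,\,x-c_j+s]$. Thus $\sum_jV_j\le C(Ns+1)$, and the right side of equation A.3 has expectation at most $C_1(s+1/N)$.

Take $s=v/(16C_1)$, enlarging $C_1$ if necessary so that $s\le1$. For large $N$ we have $s\ge1/N$. The left side of equation A.3 is then below $v/2$ with probability at least $3/4$. Also, $\Pr(|H'(0)|>v/2)>0.6$.

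With probability at least $0.35$, therefore, $H$ is strictly monotone on $[-s,s]$, which forces $|\hat t|\ge s$. Hence $E\hat t^2\ge\kappa v^2$. Taking the supremum over $x$ and using equation A.1 gives $\mathcal E_U\ge\kappa G$.

### A.3 The Error of FMLI

Now let $\hat t\in[-\pi,\pi]$ be the FMLI error. Put $d(t)=\|\boldsymbol\Delta(t)\|$ and $\mathbf v=\mathbf f(x+t)-\mathbf f(x)$. The Cauchy-Schwarz inequality gives $\|\mathbf v\|^4\le\sigma^2(\mathbf v^\top\mathbf A\mathbf v)\,d(t)^2$. Writing $\mathbf v$ as an integral of $\mathbf f'$ and using equation A.2 gives $\sigma^2\mathbf v^\top\mathbf A\mathbf v\le CN^2Gt^2$. With equation A.1 and $L(\hat t)\ge0$, we obtain

$$
t^2\le CG\,d(t)^2,\qquad d(\hat t)^2\le2\,\boldsymbol\xi\cdot\boldsymbol\Delta(\hat t).\tag{A.4}
$$

We need a simple form of Hotelling's (1939) bound. If $\mathbf u$ is a curve of length $\lambda$ on the unit sphere, then

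$$
E\exp\Big(\tfrac1{16}\sup(\boldsymbol\xi\cdot\mathbf u)^2\Big)\le2(1+\lambda).\tag{A.5}
$$

To see this, cut the curve into at most $1+\lambda$ pieces, each parameterized by $[0,1]$ with speed at most one. On each piece,

$$
\sup(\boldsymbol\xi\cdot\mathbf u)^2\le2(\boldsymbol\xi\cdot\mathbf u(0))^2+2\int_0^1(\boldsymbol\xi\cdot\mathbf u')^2.
$$

Equation A.5 follows from Jensen's inequality and $Ee^{\xi_1^2/4}=\sqrt2$.

*The bound in terms of $GJ$.* The curve $\boldsymbol\Delta/d$ has speed at most $\sqrt J/d$. By equation A.4, its two arcs with $s\le|t|\le\min(2s,\pi)$ have length at most $C\sqrt{GJ}$. If $\hat t$ belongs to one of them, then $\boldsymbol\xi\cdot\boldsymbol\Delta(\hat t)/d(\hat t)\ge\kappa s/\sqrt G$. Thus, for some $\kappa_1>0$,

$$
\Pr(s<|\hat t|\le2s)\le C\sqrt{GJ}\,e^{-\kappa_1s^2/G}.
$$

Put $s_0^2=\kappa_1^{-1}G\log(eGJ)$ and sum over $s=2^ns_0$. This gives

$$
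E\hat t^2\le s_0^2+Cs_0^2\sum_{n\ge0}4^{n+1}\sqrt{GJ}\,(eGJ)^{-4^n}\le CG\log(eGJ).\tag{A.6}
$$

*The bound in terms of $B=B_N^+$.* The vector $\boldsymbol\Delta_B(t)$ is a nonzero trigonometric polynomial of degree at most $B$. Its zeros, which include $t=0$, divide the circle into at most $2B$ arcs.

The spherical Crofton formula states that the length of a curve on the unit sphere is $\pi$ times its mean number of intersections with a uniformly random hyperplane through the origin (Santaló, 1976). Almost every such hyperplane meets $\boldsymbol\Delta_B/\|\boldsymbol\Delta_B\|$ at no more than $2B$ values of $t$. The total length of this curve is therefore at most $2\pi B$.

Let $Z=\sup|\boldsymbol\xi\cdot\boldsymbol\Delta_B|/\|\boldsymbol\Delta_B\|$, where the zeros are excluded. Equation A.5, applied to each arc, and Jensen's inequality give $EZ^2\le C\log(eB)$.

Let $U=\sup|\boldsymbol\xi\cdot(\boldsymbol\Delta-\boldsymbol\Delta_B)|$. Since $\tau_B\le1$, equations 2.9 and A.4 give $EU\le C$ and

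$$
d(\hat t)^2\le2Z\,[d(\hat t)+C]+2U.
$$

Hence $d(\hat t)^2\le4Z^2+CZ+4U$, and equation A.4 yields

$$
E\hat t^2\le CG\log(eB_N^+).\tag{A.7}
$$

Combining equations A.6 and A.7 with $G\le C\mathcal E_U$ completes the proof. ∎
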